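\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\pT}{\pi^*_{\mathrm{TMDP}}}
\newcommand{\pP}{\pi^*_{\mathrm{POMDP}}}

\title{Track-MDP without Beliefs: A Short Proof of Optimality by Restarting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Track-MDP of Subramaniam, Gerogiannis, Hare and Veeravalli is a Markov
Decision Process (MDP) for target tracking with controlled sensing. Their main
theorem says that its optimal infinite horizon reward equals that of the
underlying Partially Observable Markov Decision Process (POMDP). Their proof
starts from the theory of belief MDPs and couples Track-MDP states with beliefs.
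In this paper a proof is given that uses no beliefs. A Track-MDP state is itself
a POMDP history, so every POMDP policy restricts to a Track-MDP policy, and a
single inequality shows that the restriction of an optimal policy is optimal.
The track property of the optimal policy is then obtained by switching on one
more sensor and ignoring its output. Both proofs are self-contained.
\end{abstract}

\section{Introduction}
A target moves at random through a field of sensors, and at each step a
controller decides which sensors to switch on. Detections are rewarded and
active sensors cost energy. This problem, target tracking with controlled
sensing, is a POMDP, because a target that passes an inactive sensor goes
unseen~\cite{atia}. Subramaniam \emph{et al.}~\cite{track} proposed to remember
only the last observed position and the actions taken since. They called the
resulting model the Track-MDP. Their main theorem~\cite[Theorem~4]{track} is
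that this restriction on memory loses no reward. They also proved a \emph{track
property}~\cite[Theorem~2]{track}: an optimal policy watches every sufficiently
likely cell. A sequel treats general sensing models, for which the optimal POMDP
reward is approached~\cite{trackpp}.

The existing proof of the main theorem goes through beliefs, the posterior laws
of the position. It quotes the theorem that a stationary function of the belief
is optimal among all policies. It then derives the belief recursion, builds by
induction a policy-dependent map from Track-MDP states to beliefs, and verifies
that the two processes stay matched by this map. Neighboring results take a
similar route. Chen and Liew~\cite[Lemma~6]{chen} map the states of a ``tree
MDP'' to beliefs when observations are lost at random. Bovy \emph{et
al.}~\cite{bovy}, over a finite horizon, rewrite an optimal belief policy in
terms of the last revealed state. Related reductions appear
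in~\cite{kapoor,avra}, and the general theory of sufficient summaries of a
history, based on dynamic programming, is presented in~\cite{ais}.

In this work, we take any optimal POMDP policy, with no assumption on its form,
and restart it whenever the target is seen. The restarted policy is a Track-MDP
policy. It agrees with the original policy until the first sighting, so any loss
must come after that sighting. For the same reason it must come after the second
sighting, and so on. Since the target eventually leaves, there is no loss.

Two older ideas are used. Making an optimal plan stationary by repeating its
first decision goes back to Blackwell~\cite{blackwell65} and
Strauch~\cite{strauch}. We apply it to the whole stretch between two sightings,
which is what removes the need for beliefs. That extra information cannot hurt,
because it can be discarded, is the principle behind the comparison of
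experiments~\cite{blackwell53} and the myopic bounds for
POMDPs~\cite[Theorem~3.3]{krish}. A policy that discards information is also
used in~\cite[Lemma~5]{track}.

\subsection{Contributions}
The two theorems are due to~\cite{track}. Our contribution is their proofs.
\begin{enumerate}
\item We prove the equality of the optimal rewards (Theorem~\ref{thm:main}). The
entire argument is Lemma~\ref{lem:restart} and one further line. It needs no
belief recursion, no map from states to beliefs, no Bellman equation, and no
result from MDP or POMDP theory.
\item We prove the track property (Theorem~\ref{thm:track}) by comparing two
policies whose rewards differ at a single time step. This replaces the path
sets, conditional value bounds and $Q$-function expansion of~\cite{track}.
\end{enumerate}
Sections~\ref{sec:model}--\ref{sec:tmdp} recall the model and its two
formulations. Section~\ref{sec:restart} contains the restart argument.
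Section~\ref{sec:results} states the theorems, which are deduced in the
Appendix. The state estimator and the experiments of~\cite{track} are outside
our scope.

\subsection{Notation}
The size of a set $a$ is $|a|$, and $\ind{B}$ is the indicator of an event $B$.
The letters $\sigma$ and $\rho$ denote policies that may use the whole past.

\section{Problem Formulation}\label{sec:model}
\subsection{Process and Observation Models}
Let $\bar{\mathcal X}$ be the set of the $N^2$ cells of the grid, and let
$\mathcal X=\bar{\mathcal X}\cup\{b^T\}$, where $b^T$ means that the target has
left. The positions $x_0,x_1,\dots$ form a Markov chain on $\mathcal X$ with
transition matrix $P$, and $b^T$ is absorbing. Sensing does not affect the
motion.

An action is either a set $a\subseteq\bar{\mathcal X}$ of active sensors, with
cost $C(a)=c|a|$, or the safe action $\hat a_s$, which contains every cell and
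has cost $C(\hat a_s)=D$. The controller is told $y_0=x_0$. At time $k\ge1$ it
takes an action $a_k$ and then observes
\[
y_k=\begin{cases}
x_k & \text{if } x_k\in a_k \text{ or } x_k=b^T,\\
\mathcal E & \text{otherwise.}
\end{cases}
\]
We call time $k$ a \emph{sighting} if $y_k=x_k$. In particular, every time from
the exit onward is a sighting.

\subsection{Tracking Reward}
For constants $r,c,D>0$, the reward at time $k$ is
\begin{equation}\label{eq:reward}
r_k=\bigl(r\,\ind{x_k\in a_k}-C(a_k)\bigr)\ind{x_k\ne b^T}.
\end{equation}
The Infinite Horizon Tracking Reward (IHTR) is the expectation of
$\sum_{k\ge1}r_k$.

\subsection{Constraints and Assumptions}
\noindent\textbf{Safe sensing.} The \emph{counter} $n(k)$ is the time elapsed at
$k$ since the latest sighting. If $n(k)=T_{\max}+1$, then $a_{k+1}$ must be
$\hat a_s$. Otherwise every action is allowed. We permit $T_{\max}=\infty$.

\noindent\textbf{Exit.} The state $b^T$ can be reached from every cell. This is
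explicit in~\cite{atia}, and~\cite{track} relies on it in place of a discount
factor (see also Remark~\ref{rem:belief}). The exit time then has finite mean,
so the expected rewards are absolutely summable, uniformly over all ways of
choosing the actions.

\section{The POMDP Formulation}\label{sec:pomdp}
A \emph{history} of length $k$ is a sequence $I=(x_0,a_1,y_1,\dots,a_k,y_k)$ of
allowed actions and of observations that have positive probability when those
actions are played from $x_0$. A position $x\in\mathcal X$ is a history of
length zero. A \emph{POMDP policy} $\sigma$ assigns an allowed action to every
history.

Let $\Prob_I$ be the law of the target's path, started at $x_0$ and conditioned
to produce the observations in $I$ under the actions in $I$. Let $\E_I^\sigma$
be the corresponding expectation when $\sigma$ chooses all later actions, and
put
\[
V^\sigma(I)=\E_I^\sigma\Bigl[\sum_{t>k}r_t\Bigr].
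\]
Thus $V^\sigma(x)$ is the IHTR from position $x$, and $V^\sigma(b^T)=0$. A POMDP
policy $\sigma$ is \emph{optimal} if $V^\sigma(x)\ge V^\rho(x)$ for every
position $x$ and every POMDP policy $\rho$. Randomized policies are mixtures of
these policies and do no better.

\section{Track-MDP Formulation}\label{sec:tmdp}
The Track-MDP state $s_k=(x,n,h)$ consists of the position $x$ at the latest
sighting, the counter $n$, and the list $h=(h_1,\dots,h_n)$ of the actions taken
since. All of these actions missed the target, so we may write the state as a
history:
\begin{equation}\label{eq:state}
(x,n,h)=(x,h_1,\mathcal E,\dots,h_n,\mathcal E).
\end{equation}
The set $\mathcal S$ of states that can occur is therefore \emph{the set of
histories with no sighting after time $0$}. The state $s_k$ is what remains of
the history at time $k$ when everything before the latest observed position is
deleted.

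A \emph{Track-MDP policy} $\pi$ assigns an allowed action to every
$s\in\mathcal S$ and plays $a_{k+1}=\pi(s_k)$. It is a particular POMDP policy
and earns the rewards~\eqref{eq:reward}, so its IHTR from state $s$ is
$V^\pi(s)$. It is an \emph{optimal Track-MDP policy} if it maximizes $V^\pi(s)$
among Track-MDP policies for every $s\in\mathcal S$.

\section{Restarting an Optimal POMDP Policy}\label{sec:restart}
\subsection{The Induced Policy}
By~\eqref{eq:state}, a POMDP policy $\sigma$ is already defined on $\mathcal S$.
Its restriction
\[
\tilde\sigma=\sigma|_{\mathcal S}
\]
is a Track-MDP policy. It follows $\sigma$, but treats each sighting as the
start of a new episode.

\textit{Example:} Suppose that the target starts at $b^1$, is seen at $b^7$, and
is then missed. The next action of $\sigma$ is
$\sigma(b^1,a_1,b^7,a_2,\mathcal E)$, while that of $\tilde\sigma$ is
$\sigma(b^7,a_2,\mathcal E)$.

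\subsection{Restarting Loses No Reward}
\begin{lemma}\label{lem:restart}
If $\sigma$ is an optimal POMDP policy, then
$V^\sigma(s)\le V^{\tilde\sigma}(s)$ for every $s\in\mathcal S$.
\end{lemma}
\begin{proof}
Put $d=V^\sigma-V^{\tilde\sigma}$. Start from $s$, and let
$\tau_1<\tau_2<\cdots$ be the subsequent sightings. They are almost surely
finite, because the exit is observed. Before time $\tau_1$ the history lies in
$\mathcal S$, so the two policies take the same actions and earn the same
rewards up to and including time $\tau_1$.

Condition on the history at time $\tau_1$, and let $x=x_{\tau_1}$. The counter
is zero, and by the Markov property the target moves on as a new chain started
at $x$. From here $\tilde\sigma$ starts afresh and earns $V^{\tilde\sigma}(x)$
in expectation. The continuation of $\sigma$ is some POMDP policy started at
$x$, so by optimality it earns at most $V^\sigma(x)$. Hence
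\begin{equation}\label{eq:gap}
d(s)\le\E_s^{\tilde\sigma}\bigl[d(x_{\tau_1})\bigr].
\end{equation}
Positions are states and $\tilde\sigma$ starts afresh at every sighting,
so~\eqref{eq:gap} can be applied $m$ times. Since $d(b^T)=0$ and $\tau_m\ge m$,
\[
d(s)\le\E_s^{\tilde\sigma}\bigl[d(x_{\tau_m})\bigr]
\le\max_{x\in\mathcal X}|d(x)|\cdot\Prob_s(x_m\ne b^T)
\xrightarrow[m\to\infty]{}0. \qedhere
\]
\end{proof}

\begin{remark}\label{rem:belief}
Suppose one grants, as in~\cite{track}, that the optimal policy $\sigma$ is a
stationary function of the belief and the counter. Both are reset at a sighting,
so $\sigma$ and $\tilde\sigma$ act identically. Lemma~\ref{lem:restart} and
Theorem~\ref{thm:main} then hold whenever the IHTR is defined, even without the
exit assumption. This is in essence the argument of~\cite{track}, in which the
quoted theorem on belief MDPs does the work. The proof above replaces that
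theorem as well.
\end{remark}

\section{Theoretical Results}\label{sec:results}
Let $\pT$ be any optimal Track-MDP policy and $\pP$ any optimal POMDP policy. As
in~\cite{track}, the theorems take these policies as given. For completeness,
Remark~\ref{rem:exist} shows that they exist.

\subsection{Tracking Guarantee}
For a state $s$ with counter $n$, let $\bar P(b,s)=\Prob_s(x_{n+1}=b)$ be the
probability that the next position is $b$.

\begin{theorem}[Track Property]\label{thm:track}
If $s\in\mathcal S$ and a cell $b$ satisfies $\bar P(b,s)>c/r$, then
$b\in\pT(s)$.
\end{theorem}

The proof, in Section~\ref{app:track}, gives the slightly smaller threshold
$(c/r)\bigl(1-\bar P(b^T,s)\bigr)$.

\subsection{Comparison of the Optimal Rewards}
\begin{theorem}\label{thm:main}
For every cell $b\in\bar{\mathcal X}$,
\[
V^{\pT}(b)=V^{\pP}(b).
\]
\end{theorem}

In the notation of~\cite{track}, the two sides are
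$V^{\pT}_{\mathrm{TMDP}}((b,0,\emptyset))$ and
$V^{\pP}_{\mathrm{POMDP}}((e_b,0))$. The deduction from Lemma~\ref{lem:restart}
is in Section~\ref{app:main}.

\section{Conclusion}
The Track-MDP attains the POMDP optimum because an optimal policy stays optimal
when it is restarted at every sighting. The proof uses only that a sighting
reveals the position of a Markov target, that the rewards are bounded, and that
they stop at an observed exit time of finite mean. The shape of the grid and the
form of the sensing cost play no part. The cost per sensor matters only for the
track property, where it is weighed against the immediate gain from one more
sensor.

\section{Appendix}
The track property concerns every state, including those that an optimal policy
never visits. The next lemma covers them. It is not needed for
Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:all}
For every POMDP policy $\rho$ and every $s\in\mathcal S$, we have
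$V^\rho(s)\le V^{\pT}(s)$.
\end{lemma}
\begin{proof}
Let $\sigma=\pP$. If $V^\rho(s)>V^\sigma(s)$, redefine $\sigma$ to agree with
$\rho$ on all histories that begin with $s$. The value from any position changes
by $V^\rho(s)-V^\sigma(s)$ times the probability that the run begins with $s$.
This change is nonnegative, so the new policy is still optimal. We may therefore
assume that $V^\rho(s)\le V^\sigma(s)$. Lemma~\ref{lem:restart} now gives
$V^\rho(s)\le V^{\tilde\sigma}(s)\le V^{\pT}(s)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:track}}\label{app:track}
\begin{proof}
Let $s$ have counter $n$, put $a=\pT(s)$, and suppose that $b\notin a$. Then
$a\ne\hat a_s$, so the safe action is not forced at $s$.

Define $\rho$ from $s$ as follows. It plays $a\cup\{b\}$, but records the action
as $a$ and records an observation of $b$ at this step as $\mathcal E$. After
that it records everything faithfully and applies $\pT$ to its record. Along
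every path of the target, the record is exactly the history that $\pT$ would
have produced.

Every recorded sighting is a true sighting, so the true counter never exceeds
the recorded one. Thus $\rho$ plays $\hat a_s$ whenever it is required to, and
is a POMDP policy. The actions of $\rho$ and $\pT$ differ only at time $n+1$. By
Lemma~\ref{lem:all} and~\eqref{eq:reward},
\[
0\ge V^\rho(s)-V^{\pT}(s)
=r\bar P(b,s)-c\bigl(1-\bar P(b^T,s)\bigr)\ge r\bar P(b,s)-c.
\]
Hence $\bar P(b,s)\le c/r$.
\end{proof}

\begin{remark}
The description of $\hat a_s$ in~\cite{track} admits two other readings: it may
be the set $\bar{\mathcal X}$ itself, always charged $D$, or it may be available
only when forced. Theorem~\ref{thm:main} and its proof hold under every reading,
and the readings coincide for the value $D=cN^2$ used in the experiments
of~\cite{track}. The proof of Theorem~\ref{thm:track} needs only that one more
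sensor costs at most $c$, and that the whole grid can be sensed at any time for
at most $D$. The proof in~\cite{track} uses both facts tacitly.

Neither can be dropped. Take one cell, in which the target stays with
probability $0.9$, and let $r=1$, $c=0.8$ and $T_{\max}=1$. The track property
would force sensing at every step. At a price $\kappa$ per step this earns
$9(1-\kappa)$, whereas sensing only when forced earns
$(1-D)\,0.9^3/(1-0.9^3)\approx2.69(1-D)$. The latter is larger under the first
of these two readings with $\kappa=D=2$, and under the second with $\kappa=0.8$
and $D=0.1$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
With $\sigma=\pP$,
\[
V^\sigma(b)\le V^{\tilde\sigma}(b)\le V^{\pT}(b)\le V^\sigma(b).
\]
The first inequality is Lemma~\ref{lem:restart}. The second holds because
$\tilde\sigma$ is a Track-MDP policy, and the third because $\pT$ is a POMDP
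policy.
\end{proof}

\begin{remark}[Existence of optimal policies]\label{rem:exist}
The POMDP policies form a countable product of finite sets, which is compact.
The map $\rho\mapsto V^\rho(s)$ is continuous, being a uniform limit of finite
horizon rewards, so it has a maximizer $\rho_s$ for each $s\in\mathcal S$. Go
through $\mathcal S$ in order of increasing length, and at $s$ redefine the
current policy to agree with $\rho_s$ on all histories that begin with $s$. As
in Lemma~\ref{lem:all}, this lowers the value at no state already treated. Each
history is affected only finitely often, so the policies converge to a policy
$\sigma$, which by continuity maximizes the value at every $s\in\mathcal S$. It
is an optimal POMDP policy, and by Lemma~\ref{lem:restart}, $\tilde\sigma$ is an
optimal Track-MDP policy.
\end{remark}

\end{document}
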